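# A Short Optimality Proof for Non-Negative Sparse Approximation Under a Noise Bound

Claude

*Autonomous unpublished manuscript*

In this article we give a short proof of optimality for the branch and bound algorithm of *A New Algorithm for Non-Negative Sparse Approximation* [1]. We show that the algorithm minimizes the ℓ₁ residual whenever its noise tolerance is at least the optimal residual. The proof uses one scalar inequality and one pigeonhole step, and it allows the fit to overshoot the signal. The theorem in [1] is stated without restrictions on the tolerance or the norm, and we show by example that neither restriction can be removed. With an explicit choice of tolerance and an added refitting step, the same search solves every feasible instance in every p-norm.

## I. INTRODUCTION

Non-negative sparse approximation (NNSA) asks for a close fit to a nonnegative signal **y** by a nonnegative combination of a few columns, or atoms, of a nonnegative dictionary D. When at most k atoms are allowed, the problem is called k-NNSA.

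Much of the earlier work on such problems concerns approximation. Das and Kempe analyze greedy least squares selection through approximate submodularity [2]. Bhaskara, Suresh and Zadimoghaddam approximately solve nonnegative systems by allowing more than k atoms [3]. Tsiamis and Maragos prove supermodularity of the ℓ₁ residual in a max-plus version of the problem [4]. Among exact methods, Nadisic, Vandaele, Gillis and Cohen give a branch and bound algorithm for sparse nonnegative least squares [5].

The closest work is [1], whose algorithm grows sets of atoms one at a time and discards those that explain too little of the signal. Its main result, Theorem II.1, asserts that the output is optimal. The argument given there, the only earlier one we know, writes the signal exactly as a sum of k terms and follows the largest terms, using additivity of the ℓ₁ norm on nonnegative vectors.

However, the unrestricted assertion is false. The algorithm can discard the optimum if its noise tolerance is too small, and its ℓ₁ objective can disagree with the p-norm in the problem statement. We therefore prove the theorem for p = 1 and a tolerance at least the optimal residual. This includes the intended setting of [1], a mixture of k atoms with noise inside the stated bounds. No incoherence or spark condition is needed.

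Our proof does not rank the atoms or estimate partial sums. If t atoms of an optimal solution are still missing from a stored set, we split the solution into t pieces, one for each way of adding a missing atom. One piece explains at least 1/t as much as the whole, which is enough to pass the algorithm's test. The ingredients are familiar. Pigeonholing the explained signal is the idea of [1], averaging over the missing elements of an optimum goes back to the greedy analysis of Nemhauser, Wolsey and Fisher [6], and subadditivity of a truncated sum is standard.

Throughout, D has no zero column, the problem is feasible, and subproblems are solved exactly. As in the proof in [1], we normalize ‖**y**‖₁ = 1, with the noise parameters measured on the same scale.

Section II describes the algorithm, proves the theorem, and treats other norms. Section III gives the two counterexamples, and Section IV concludes.

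## NOTATION

Vectors are boldface, and inequalities involving them are elementwise. The ith column of D is **d**ᵢ. The vector $\mathbf x_S$ agrees with **x** on the index set S and is zero elsewhere. The number of nonzero entries of **x** is ‖**x**‖₀, and $\|\mathbf x\|_p=(\sum_i|x_i|^p)^{1/p}$ for p > 0.

## II. THE ALGORITHM

We first recall the problem.

**Definition 1.** *k-NNSA:* Let $D\in\mathbb R_{\ge0}^{m\times n}$, $\mathbf y\in\mathbb R_{\ge0}^m$, ε ∈ ℝ, p > 0, and an integer k ≥ 1 be given. Call **x** *admissible* if **x** ≥ 0 and **y** − D**x** ≥ ε. Minimize $\|\mathbf y-D\mathbf x\|_p$ over admissible **x** with ‖**x**‖₀ ≤ k.

Since D ≥ 0, every vector between **0** and an admissible vector is admissible. In particular, **0** is admissible. The admissible set is compact, so all minima below are attained.

For a set S of indices, let r(S) be the least value of ‖**y** − D**x**‖₁ over admissible **x** supported in S, and call a minimizer a *best fit on S*. The optimal ℓ₁ residual is $r^*=\min_{|S|\le k}r(S)$.

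**Algorithm 1** (from [1]). Given D, **y**, k, ε and a noise tolerance η:

1) Store the empty set.

2) For i = 1, …, k, take each stored set S of size i − 1 and each q ∉ S. Compute a best fit on S ∪ {q}, and store this set if

$$1-r(S\cup\{q\})\ \ge\ \frac{1-\eta}{k-|S|}.\tag{1}$$

3) Return the fit with the least ℓ₁ residual among the nonempty stored sets, if there are any.

We use the constraint of Definition 1 at every stage, reading the η in line 19 of the pseudocode of [1] as a misprint for ε. Allowing repeated indices in step 2, or comparing all examined sets in step 3, only adds feasible candidates and affects none of our results.

### A. Proof Of Optimality

**Theorem II.1.** *For any ε ∈ ℝ, Algorithm 1 stores every set T with |T| ≤ k and r(T) ≤ η. Consequently, if $\eta\ge r^*$, it returns an optimal solution of k-NNSA with p = 1.*

*Proof.* Define the *gain* of **x** ≥ 0 to be g(**x**) = 1 − ‖**y** − D**x**‖₁. Since |a − b| = a + b − 2 min(a, b),

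$$g(\mathbf x)=\sum_{j=1}^m\Big(2\min\big(y_j,(D\mathbf x)_j\big)-(D\mathbf x)_j\Big).$$

For a, b, c ≥ 0 we have min(a, b + c) ≤ min(a, b) + min(a, c). Hence

$$g(\mathbf u+\mathbf v)\le g(\mathbf u)+g(\mathbf v)\qquad\text{for }\mathbf u,\mathbf v\ge0.\tag{2}$$

Let **x** be a best fit on T, so that g(**x**) ≥ 1 − η and g(**x**) ≥ g(**0**) = 0. Let S be a largest stored subset of T, and suppose that t = |T ∖ S| is positive. The t vectors

$$\mathbf z^q=\mathbf x_{\{q\}}+\tfrac1t\,\mathbf x_S\qquad(q\in T\setminus S)$$

are nonnegative and sum to **x**, so each is admissible. By (2), one of them satisfies

$$g(\mathbf z^q)\ \ge\ \frac{g(\mathbf x)}{t}\ \ge\ \frac{g(\mathbf x)}{k-|S|}\ \ge\ \frac{1-\eta}{k-|S|}.$$

This vector is supported in S ∪ {q}. That set therefore passes (1) and is stored, contrary to the choice of S. Thus S = T.

For the last assertion, take T to be a nonempty set of size at most k containing the support of an optimal solution. ∎

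For comparison, when ε ≥ 0 and $\eta\ge r^*$, the argument of [1] can be repaired as follows. Sort the terms of an optimal fit by ℓ₁ mass, show that the first i carry a fraction at least i/k of the total, check that i/k ≥ 1/(k − i + 1), and induct on i. That route identifies the gain with the mass ‖D**x**‖₁. The two differ as soon as the fit exceeds the signal in some coordinate, as the true mixture does wherever the noise is negative. The proof above covers this case too, and it produces the denominator in (1) directly.

### B. Choosing the Tolerance and the Norm

The hypothesis $\eta\ge r^*$ can be met without knowing $r^*$. It is enough for η to bound the residual of any one feasible solution, such as a greedy fit or the true mixture.

**Corollary II.1.1.** *Suppose that $\mathbf y=D\mathbf v+\mathbf e$, where $\mathbf v\ge0$, $\|\mathbf v\|_0\le k$, $\mathbf e\ge\varepsilon$ and $\|\mathbf e\|_1\le\eta$. Then Algorithm 1 is optimal for p = 1. If also $\mathbf e=\mathbf 0$, it is optimal for every p > 0.*

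*Proof.* The vector **v** is feasible, so $r^*\le\|\mathbf e\|_1\le\eta$. If **e** = **0**, the returned residual is zero. ∎

Because the theorem retains every set with a small residual, a final refit handles all of Definition 1.

**Corollary II.1.2.** *Let p > 0, and let $\mathbf z$ be any admissible vector with $\|\mathbf z\|_0\le k$. Run Algorithm 1 with*

$$\eta=c_p\|\mathbf y-D\mathbf z\|_p,\qquad c_p=\max(1,m^{1-1/p}).$$

*Then minimize the p-norm residual over the admissible vectors supported in each stored set. The best of these fits is an optimal solution of k-NNSA in the p-norm.*

*Proof.* If **x** is optimal in the p-norm, the standard comparison of norms gives

$$\|\mathbf y-D\mathbf x\|_1\le c_p\|\mathbf y-D\mathbf x\|_p\le\eta.$$

By Theorem II.1, the support of **x** is stored. ∎

The corollary concerns correctness only. If η ≥ 1, nothing is pruned, and for p < 1 the refit need not be a convex problem.

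## III. PERFORMANCE ANALYSIS

We now show that the unmodified algorithm needs both restrictions in Theorem II.1. Both examples have m < n and pairwise independent atoms, as required in [1]. Their atoms can be scaled to unit ℓ₁ norm without changing the available fits.

### A. Underestimating the Noise

Any shortfall in the tolerance, however small, can lose the optimum.

**Theorem III.1.** *For any 0 ≤ η < ρ < 1, there is an instance with p = 1, k = 2, ε = 0 and $r^*=\rho$ on which Algorithm 1 examines no optimal fit.*

*Proof.* Put a = (1 − ρ)/4 and

$$\mathbf y=\begin{pmatrix}a\\a\\a\\a\\\rho\end{pmatrix},\qquad
D=\begin{pmatrix}1&0&1&1&1&1\\1&0&0&0&0&0\\0&1&1&1&1&1\\0&1&0&\frac13&\frac23&1\\0&0&0&0&0&0\end{pmatrix}.$$

The last coordinate forces a residual of at least ρ, and a**d**₁ + a**d**₂ attains it. Alone, each of **d**₁ and **d**₂ has gain at most 2a < (1 − η)/2. Neither singleton is stored, so {1, 2} is never examined.

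In any other set of at most two atoms, either all have first entry 1 or all have third entry 1. Admissible coefficients therefore sum to at most a. Every atom has ℓ₁ norm at most 3, so the residual is at least 1 − 3a = ρ + a. ∎

For example, with η = 0 and ρ = 1/5, the algorithm returns residual 2/5 while the optimum is 1/5. Here η = ε, so the failure does not depend on our reading of line 19 in [1].

### B. Other Norms

**Theorem III.2.** *For every p > 0 with p ≠ 1, there is an instance with k = 1, ε = 0 and $\eta\ge r^*$ on which the output of Algorithm 1 is not optimal in the p-norm.*

*Proof.* Choose c < 4 strictly between 2 and $2^{1/p}$. Set η = 1/6 and

$$\mathbf y=\frac1{12}\begin{pmatrix}4\\4\\4\end{pmatrix},\qquad
D=\begin{pmatrix}4&4&4&4\\3&4-c&1&0\\3&4&1&0\end{pmatrix}.$$

For each atom and either norm, the best coefficient is the largest admissible one, namely 1/12. The four residual vectors, multiplied by 12, are

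$$(0,1,1),\quad(0,c,0),\quad(0,3,3),\quad(0,4,4).$$

The first shows that $r^*\le\eta$, so the algorithm returns the ℓ₁ optimum. The last two are worse than the first in both norms. The first two have ℓ₁ norms 2 and c, and p-norms $2^{1/p}$ and c. By the choice of c, the two norms rank them in strictly opposite orders. ∎

## IV. CONCLUSIONS

The algorithm of [1] is optimal in the ℓ₁ norm whenever its tolerance covers the optimal residual. The reason is that the gain is subadditive, so every stored proper subset of an optimal support has a stored extension inside that support. The unrestricted statement in [1] fails, but a suitable tolerance and a final refit give an exact method for every feasible instance and every p > 0.
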